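# Optimal Rates for Support Vector Learning with Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression keeps its capacity-independent i.i.d. learning rate under strong mixing. For the hinge loss and other Lipschitz convex losses, the known excess risk bound deteriorates from $N^{-1/2}$ to $N^{-1/4}$. Both results use only the mixing coefficients of pairs of samples. We prove that the minimax rate under this pairwise condition is exactly $N^{-3/8}$. It is attained, for every bounded kernel, by a support vector machine (SVM) whose loss is smoothed with an entropic barrier. No estimator does better, even for pairwise independent samples. The classical SVM cannot improve on the exponent $1/4$ with any regularization parameter, and for smooth losses the optimal exponent over a norm ball is $2/5$. The upper bounds hold in particular for all strong mixing sequences with summable coefficients.

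**Index Terms.** Support vector machines, strong mixing sequences, pairwise independence, minimax learning rate.

## I. Introduction

Observations recorded over time, such as prices, sensor readings and clinical records, are rarely independent. A basic task of learning theory is to say how many independent samples $N$ such observations are worth. For a general bounded kernel and algebraically decaying strong mixing coefficients, the present answer depends on the loss.

- *Square loss:* Sun and Lin [1], building on Sun and Wu [2], proved that kernel ridge regression (KRR) loses nothing. If the regression function lies in the hypothesis space, the excess risk has the i.i.d. order $N^{-1/2}$.
- *Lipschitz convex losses:* For the losses of classification, quantile regression and robust regression, the analysis of Steinwart, Hush and Scovel [3] yields $N^{-1/4}$, whereas i.i.d. samples yield $N^{-1/2}$ [4], [5]. The data then count for only $N^{1/2}$ independent samples.

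Both analyses use mixing only through pairs of samples. The gap between them could be caused by the proof, by the algorithm or by the data. We show that the exponent given by [3] is sharp for the classical SVM. A different algorithm closes half of the gap, and the other half cannot be closed. Under pairwise mixing, $N$ samples are worth exactly $N^{3/4}$ independent ones.

### A. Challenges for analysis

A covariance inequality controls the sample mean of any fixed Hilbert-valued function. For the square loss this suffices, because the risk is determined by one vector and one operator. For the hinge loss the risk depends on which points cross the kink, and that set depends on the data. Symmetrization and stability handle this for independent samples, but pairwise mixing supports neither.

Lower bounds face the opposite difficulty. Under pairwise independence every fixed sample mean has exactly its i.i.d. variance. Repeating observations, the usual way to reduce the effective sample size, is therefore of no use.

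### B. Related work

The pairwise coefficients are the bi-mixing coefficients of [3]. For summable coefficients, the argument of that paper bounds the sample error of the SVM by a multiple of $1/(\lambda N^{1/2})$, where $\lambda$ is the regularization parameter. We know of no better bound for general bounded kernels and Lipschitz convex losses under algebraic strong mixing.

Faster rates are available under stronger assumptions. The Bernstein inequality of [6] leads to oracle inequalities under geometric mixing and capacity conditions [7], [8]. Stability and online learning give rates under $\beta$- or $\phi$-mixing [9], [10]. Consistency alone holds under much weaker conditions [3], [11].

Several of our tools come from elsewhere. The smoothing is a one-dimensional form of the entropic barrier of Bubeck and Eldan [12], and Lemma 2(a) is the mean-energy bound of simulated annealing [13]. Self-concordance has been used for i.i.d. learning [14], and barrier-based classifiers appear in [15]. Lemma 4 follows the moment-matching method of [16]. The last step in the proof of Lemma 3 adapts the correction idea of [17].

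### C. Contributions

- *Methodology:* We introduce the barrier SVM. Its smoothed loss lets one fixed weighted covariance operator control all crossings of the kinks.
- *Theory:* We prove an oracle inequality with sample error $1/(\lambda N^{3/4})$ and a lower bound for all estimators that matches the resulting rate up to a constant. In particular, classification with margin $\gamma$ needs order $\gamma^{-8/3}$ pairwise independent samples, against $\gamma^{-2}$ independent ones.

For summable pairwise coefficients, the worst-case rates are as follows.

| Loss | Estimator | Excess risk | Source |
|---|---|---|---|
| Lipschitz | classical SVM | $N^{-1/4+o(1)}$ | [3], Theorem 3 |
| Lipschitz | best possible | $N^{-3/8}$ | Theorems 1, 2 |
| Lipschitz and smooth | best possible in the norm ball | $N^{-2/5+o(1)}$ | Theorem 4 |
| Square | KRR | $N^{-1/2}$ | [1] |

Section II defines the sampling model and the algorithm, and Section III states the results. Section IV collects the tools. The theorems are proved in Section V and the lemmas in the Appendix.

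## II. Barrier SVM for Strong Mixing Sequences

### A. Strong mixing sequences

Let $D=\{z_i\}_{i=1}^N$, $z_i=(x_i,y_i)$, be the sample. For $i\ne j$ put
$$\alpha_{ij}=\sup_{A,B}\big|P(z_i\in A,\,z_j\in B)-P(z_i\in A)P(z_j\in B)\big|.$$

**Definition 1.** The sample is *pairwise mixing at level $n$* if
$$\frac1N+\frac1{N^2}\sum_{i\neq j}\alpha_{ij}\le\frac1n. \tag{1}$$

*Example 1.* A strong mixing sequence with Rosenblatt coefficients $\alpha_k$ has $\alpha_{ij}\le\alpha_{|i-j|}$. If $\sum_k\alpha_k<\infty$, then (1) holds with $n=N/(1+2\sum_k\alpha_k)$. This covers geometric mixing, and algebraic mixing $\alpha_k=O(k^{-\gamma_1})$ with $\gamma_1>1$.

*Example 2.* The same $n$ is valid for a union of independent sequences of this kind. Thus (1) covers the pooled data in both the sequential and the parallel storage of [1].

*Example 3.* Pairwise independent samples satisfy (1) with $n=N$.

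### B. The barrier SVM

Let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space of a kernel $K$, and let $K_x=K(x,\cdot)$. Write $E_D$ for the average over the sample. For a loss $L$, the classical SVM is
$$f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{E_D[L(y,f(x))]+\frac\lambda2\|f\|_K^2\Big\}.$$

Let $L^*(y,a)=\sup_t\{at-L(y,t)\}$. For $\mu>0$ define
$$L_\mu(y,t)=\mu\log\int_{\mathbb R}\exp\Big(\frac{at-L^*(y,a)}{\mu}\Big)\,da, \tag{2}$$
except that $L_\mu(y,\cdot)=L(y,\cdot)$ when $L(y,\cdot)$ is affine. Given a nonempty closed convex set $\mathcal C\subseteq\mathcal H_K$, the *barrier SVM* is
$$f_{D,\lambda,\mu}=\arg\min_{f\in\mathcal C}\Big\{E_D[L_\mu(y,f(x))]+\frac\lambda2\|f\|_K^2\Big\}. \tag{3}$$
This is a smooth, strongly convex program. For the hinge loss $(1-yt)_+$,
$$L_\mu(y,t)=\mu\log\frac{e^s-1}{s},\qquad s=\frac{1-yt}{\mu}.$$
Far from the kink this is approximately the hinge loss minus $\mu\log|s|$. Its curvature decays like the inverse square of the distance to the kink. The analysis relies on this slow decay, which logistic and Huber smoothing lack.

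## III. Main Results

### A. Setup and assumptions

*Assumption 1:* All $z_i$ have the same distribution $\rho$.

*Assumption 2:* The sample satisfies (1).

*Assumption 3:* $K$ is measurable, $\mathcal H_K$ is separable, and $K(x,x)\le1$.

*Assumption 4:* $L$ is measurable, each $L(y,\cdot)$ is convex and 1-Lipschitz, and $L(y,0)$ is integrable.

No stationarity, capacity or noise condition is imposed. We write
$$\mathcal E(f)=\int L(y,f(x))\,d\rho,\qquad \mathcal E_\lambda(f)=\mathcal E(f)+\frac\lambda2\|f\|_K^2,\qquad \mathcal E^*_R=\inf_{\|f\|_K\le R}\mathcal E(f).$$
For labels $\pm1$, let $\operatorname{err}(f)=\rho(yf(x)\le0)$. All lower bounds use the linear kernel on the unit ball of $\ell^2$.

### B. Optimal learning rates for Lipschitz losses

**Theorem 1.** *Let Assumptions 1–4 hold. Let $0<\delta<1$, $\tau=\sqrt{30/(n\delta)}\le1$, $\lambda>0$ and $\mu=\tau^{3/2}/\lambda$. With probability at least $1-\delta$,*
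$$\mathcal E_\lambda(f_{D,\lambda,\mu})\le\inf_{f\in\mathcal C}\mathcal E_\lambda(f)+\frac{10\,\tau^{3/2}}{\lambda}. \tag{4}$$
*In particular, if $\mathcal C$ contains the ball of radius $R$ and $\lambda=4\tau^{3/4}/R$, then with the same probability*
$$\mathcal E(f_{D,\lambda,\mu})-\mathcal E_R^*\le17R\,(n\delta)^{-3/8}. \tag{5}$$

In the next theorem an estimator is any rule, possibly randomized, that maps the sample to a measurable function. Its output need not lie in $\mathcal H_K$.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ such that the following holds for every $N$ and every estimator $f_D$.*

*(a) Let $0<\gamma\le cN^{-3/8}$. There are a unit vector $\theta$, a distribution $\rho$ with $y=\pm1$ and $y\langle\theta,x\rangle=\gamma$ almost surely, and a pairwise independent sample with marginal $\rho$, such that*
$$P\big(\operatorname{err}(f_D)\ge1/6\big)\ge\delta_0 .$$

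*(b) Let $0<\delta\le\delta_0$, $1/\delta\le n\le N/2$ and $0<\gamma\le c(n\delta)^{-3/8}$. The same conclusion holds with probability at least $\delta$ for a sample with all $\alpha_{ij}\le1/(4n)$. Such a sample satisfies (1).*

Let $e(N,n,\delta,R)$ be the infimum of all $\epsilon$ with the following property: for every admissible kernel and loss, some estimator satisfies $P(\mathcal E(f_D)-\mathcal E^*_R>\epsilon)\le\delta$ whenever Assumptions 1–4 hold.

**Corollary 1.** *There is an absolute $c'>0$ such that, for $\delta\le\delta_0/2$ and $30/\delta\le n\le N/2$,*
$$c'R\,(n\delta)^{-3/8}\le e(N,n,\delta,R)\le17R\,(n\delta)^{-3/8}.$$
*For fixed $\delta<\delta_0$, the minimax excess risk over pairwise independent samples has exact order $RN^{-3/8}$.*

It follows that the rate is $N^{-3/8}$ under every summable bound on the pairwise coefficients, however fast it decays. Under $\alpha_{ij}\le|i-j|^{-\gamma_1}$ with $0<\gamma_1<1$, Theorems 1 and 2(b) give the exact rate $N^{-3\gamma_1/8}$.

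**Corollary 2.** *Fix $\delta<\delta_0$. Suppose that $yf^*(x)\ge\gamma$ almost surely for some $f^*$ with $\|f^*\|_K\le1$. The worst-case number of pairwise independent samples needed for error below $1/6$ with confidence $1-\delta$ has exact order $\gamma^{-8/3}$ as $\gamma\to0$.*

### C. Suboptimality of the classical SVM

Tuning $\lambda$ cannot replace the smoothing in (3), even if $\lambda$ is chosen with knowledge of both $D$ and $\rho$.

**Theorem 3.** *Let $\varepsilon,\gamma_1>0$, and let $L(y,t)=\max\{yt,t\}$ for $y\in\{0,1\}$. For all large $N$ there is a sample satisfying Assumption 1, with all $\alpha_{ij}\le N^{-\gamma_1}$, such that with probability at least $1/2$,*
$$\inf_{\lambda>0}\mathcal E(f_{D,\lambda})-\mathcal E_1^*\ge N^{-1/4-\varepsilon}.$$

### D. Optimal learning rates for smooth losses

Smoothness of the loss improves the exponent but does not restore the i.i.d. rate that KRR enjoys.

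**Theorem 4.** *(a) Let Assumptions 1–4 hold, and let each $L(y,\cdot)$ have a 1-Lipschitz derivative. Take $\tau\le1$ as in Theorem 1, let $\mathcal C$ be the unit ball, and set $\lambda=\mu=\tau^{4/5}$. With probability at least $1-\delta$,*
$$\mathcal E(f_{D,\lambda,\mu})-\mathcal E^*_1\le24\,(n\delta)^{-2/5}.$$

*(b) Let $L(y,t)=H(y-t)$, where $H(t)=\int_0^t\min\{s_+,1\}\,ds$ is the Huberized hinge. Let $0<\varepsilon\le1$ and let $N$ be large. For every estimator with values in the unit ball of $\mathcal H_K$ there is a sample satisfying Assumption 1, with all $\alpha_{ij}\le1/N$, such that*
$$P\big(\mathcal E(f_D)-\mathcal E_1^*\ge N^{-2/5-\varepsilon}\big)\ge1/16 .$$

The lower bounds concern the pairwise condition. Our hard samples do not mix quickly in Rosenblatt's sense, which compares the whole past with the whole future. Under that stronger condition, with summable algebraic decay, Theorem 1 places the optimal exponent for Lipschitz losses in $[3/8,1/2]$. We do not determine it. By Theorem 2, any improvement on $3/8$ must use the joint laws of more than two samples.

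## IV. Step-stones for Analysis

The upper bounds use dependence only through the following inequality of Dehling and Philipp [18, Lemma 2.2], in the form used in [1].

**Lemma 1.** *Let $F$ be a measurable map into the unit ball of a separable Hilbert space. Then*
$$|E\langle F(z_i),F(z_j)\rangle-\langle EF(z_i),EF(z_j)\rangle|\le15\alpha_{ij}.$$
*Consequently, under Assumptions 1 and 2, $E\|E_D[F]-\int F\,d\rho\|^2\le15/n$.*

### A. Properties of the smoothed loss

**Lemma 2.** *Let $\phi=L(y,\cdot)$ be convex and 1-Lipschitz, and let $\psi=L_\mu(y,\cdot)$. Then $\psi$ is smooth and convex. Fix $t$ and put $g=\psi'(t)$, $v=\sqrt{\mu\psi''(t)}$. Then $|g|\le1$, $v\le1$, and for all real $s$:*

*(a)* $\phi(t+s)\ge\phi(t)+gs-\mu$;

*(b)* $(\psi'(t+s)-g)s\ge\dfrac{v^2s^2}{\mu+v|s|}$;

*(c)* $\phi(t+s)\le\phi(t)+gs+\dfrac32\mu+\dfrac{4v}{\mu}\,s^2\,\mathbf 1\{v|s|>\mu/2\}$.

*If $\phi'$ is 1-Lipschitz, then (c) also holds with $4v/\mu$ replaced by $1$.*

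### B. Error decomposition for the barrier SVM

Let $f_\circ$ minimize $\int[L_\mu(y,f(x))-L_\mu(y,0)]\,d\rho+\frac\lambda2\|f\|_K^2$ over $\mathcal C$. Let $g(z)$ and $v(z)$ be the quantities of Lemma 2 at $t=f_\circ(x)$. Given $\tau>0$, put
$$b=\tau/\lambda,\qquad \Omega=\{z:v(z)>\mu/(2b)\}.$$
None of these objects depends on the sample. For a measurable function $h$ with values in $[0,1]$, define
$$\zeta=E_D[gK_x]-\int gK_x\,d\rho,\qquad Z_h=E_D[hK_x\otimes K_x]-\int hK_x\otimes K_x\,d\rho .$$

**Proposition 1.** *Let Assumptions 3 and 4 hold. If $\|\zeta\|_K\le\tau$ and $\|Z_h\|\le\tau$ for $h=v\mathbf 1_\Omega$, then*
$$\mathcal E_\lambda(f_{D,\lambda,\mu})\le\inf_{\mathcal C}\mathcal E_\lambda+\frac52\mu+\frac{\tau^2}{2\lambda}+\frac{7\tau^3}{\mu\lambda^2}. \tag{6}$$
*Suppose instead that each $L(y,\cdot)$ has a 1-Lipschitz derivative and that the two hypotheses hold for $h=\mathbf 1_\Omega$. Then (6) holds with its last term replaced by*
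$$\frac{3\tau^4}{2\mu\lambda^3}+\frac{\tau^3}{\lambda^2}. \tag{7}$$

**Proof.** Put $G=\int gK_x\,d\rho+\lambda f_\circ$. Optimality of $f_\circ$ gives $\langle G,f-f_\circ\rangle_K\ge0$ for $f\in\mathcal C$. By Lemma 2(a), every such $f$ satisfies
$$\mathcal E_\lambda(f)\ge\mathcal E_\lambda(f_\circ)+\langle G,f-f_\circ\rangle_K-\mu\ge\mathcal E_\lambda(f_\circ)-\mu. \tag{8}$$

Let $\Delta=f_{D,\lambda,\mu}-f_\circ$ and
$$B=E_D\big[(L_\mu'(y,f_{D,\lambda,\mu}(x))-g(z))\,\Delta(x)\big].$$
The optimality condition for (3), tested at $f_\circ$, gives
$$B+\langle G,\Delta\rangle_K+\lambda\|\Delta\|_K^2\le-\langle\zeta,\Delta\rangle_K\le\tau\|\Delta\|_K .$$
The three terms on the left are nonnegative. Therefore
$$\|\Delta\|_\infty\le\|\Delta\|_K\le b,\qquad B\le\frac{\tau^2}{4\lambda},\qquad\langle G,\Delta\rangle_K+\frac\lambda2\|\Delta\|_K^2\le\frac{\tau^2}{2\lambda}. \tag{9}$$

Outside $\Omega$ we have $v|\Delta|\le\mu/2$. Integrating Lemma 2(c) with $s=\Delta(x)$ thus gives
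$$\mathcal E_\lambda(f_{D,\lambda,\mu})\le\mathcal E_\lambda(f_\circ)+\langle G,\Delta\rangle_K+\frac\lambda2\|\Delta\|^2_K+\frac32\mu+\frac4\mu\int_\Omega v\Delta^2\,d\rho. \tag{10}$$

On $\Omega$ we have $\mu+v|\Delta|\le3bv$. Hence Lemma 2(b) and (9) give
$$E_D[\mathbf 1_\Omega v\Delta^2]\le3bB\le\frac{3\tau^3}{4\lambda^2}. \tag{11}$$
The integral in (10) differs from the left side of (11) by $|\langle Z_h\Delta,\Delta\rangle_K|\le\tau^3/\lambda^2$. It is therefore at most $7\tau^3/(4\lambda^2)$. Together with (8)–(10), this proves (6).

In the smooth case the last term of (10) becomes $\int_\Omega\Delta^2d\rho$. Since $1\le2bv/\mu$ on $\Omega$, (11) gives $E_D[\mathbf 1_\Omega\Delta^2]\le3\tau^4/(2\mu\lambda^3)$. Passing from $E_D$ to $\rho$ again costs at most $\tau^3/\lambda^2$, which proves (7). ∎

### C. Two constructions on the sphere

The first construction places about $d^2$ pairwise independent uniform points of $S^{d-1}$ in a common affine subspace of codimension three.

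**Lemma 3.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. For $d\ge d_0$ and $N\le d^2/16$, there are pairwise independent uniform points $\xi_1,\dots,\xi_N$ of $S^{d-1}$ whose joint law is a mixture giving weight at least $c_0$ to a component of the form*
$$\xi_i=O\,(1/d,\,0,\,0,\,\xi_i'),\qquad i=1,\dots,N. \tag{12}$$
*Here $O$ is a Haar orthogonal matrix independent of $(\xi_1',\dots,\xi_N')\in(\mathbb R^{d-3})^N$.*

The second removes a cap from the sphere while barely changing the probability of any fixed event.

**Lemma 4.** *For every integer $k\ge1$ there is $a\ge1$ such that, for all large $d$, there are probability measures $Q_u$ on $S^{d-1}$, indexed by $u\in S^{d-1}$, with the following properties.*

*(a) Under $Q_u$, $\langle\xi,u\rangle\le a/\sqrt d$ almost surely.*

*(b) For uniform $u$, the mean of $Q_u$ is the uniform law, and $\operatorname{Var}(Q_u(A))\le d^{-k}$ for every Borel set $A$.*

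Below, $T_d$ denotes $\sqrt d$ times the first coordinate of a uniform point of $S^{d-1}$. It converges to a standard normal variable in law and in all moments.

## V. Proofs

**Proof of Theorem 1.** Apply Lemma 1 to $gK_x$ in $\mathcal H_K$ and to $hK_x\otimes K_x$ in the space of Hilbert–Schmidt operators. By Markov's inequality, the hypotheses of Proposition 1 fail with probability at most $30/(n\tau^2)=\delta$. Substituting $\mu=\tau^{3/2}/\lambda$ in (6) and using $\tau\le1$ gives (4).

For $\lambda=4\tau^{3/4}/R$, the excess risk is at most
$$\frac{\lambda R^2}2+\frac{10\tau^{3/2}}\lambda=\frac92R\tau^{3/4}\le17R(n\delta)^{-3/8}.\qquad∎$$

**Proof of Theorem 2.** (a) Let $d=\max\{d_0,\lceil4\sqrt N\rceil\}$. It suffices to treat $\gamma\le d^{-3/4}/2$. Put $\bar\gamma=\sqrt{1-\gamma^2}$. Take $\xi_1,\dots,\xi_N$ from Lemma 3 and independent fair signs $y_i$. For an orthogonal matrix $U$ on $\mathbb R^{d+1}$, set
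$$x_i=y_iU(\gamma,\bar\gamma\xi_i).$$
For fixed $U$, this sample is pairwise independent and identically distributed. It satisfies $y_i\langle\theta,x_i\rangle=\gamma$ for $\theta=U(1,0,\dots,0)$.

Now let $U$ be Haar distributed, and condition on the component (12). A test point is $x=yUw$, where $w=(\gamma,\bar\gamma\xi)$ and the sign $y$ and the uniform point $\xi$ are drawn afresh. By absorbing $O$ into $U$ and $\xi$, we may assume that $O=I$. Every vector $(\gamma,\bar\gamma\xi_i)$ then lies in
$$V=\operatorname{span}\{(\gamma,\bar\gamma/d,0,0)\}\oplus\mathbb R^{d-3}.$$

Condition further on all $\xi_i'$ and $y_i$, on the restriction of $U$ to $V$, and on the randomness of the estimator. This fixes $f_D$. The restriction of $U$ to $V^\perp$ remains a uniformly random isometry onto $(UV)^\perp$. Hence $x$ equals $U(yP_Vw)$ plus a uniformly oriented vector of $(UV)^\perp$ of length $(1-|P_Vw|^2)^{1/2}$, where $P_V$ is the orthogonal projection. So $x$ is obtained from $yP_Vw$ by a randomization that does not otherwise involve $y$. The conditional mean of $\operatorname{err}(f_D)$ is therefore at least
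$$\tfrac12\big(1-\operatorname{TV}(P_Vw,-P_Vw)\big), \tag{13}$$
where TV is the total variation distance between the two laws.

Let $\xi^{(1)}$ be the first coordinate of $\xi$, let $\xi'$ consist of its last $d-3$ coordinates, and put $r^2=1-|\xi'|^2$. By the symmetry of $\xi$, in suitable linear coordinates on $V$ the vectors $\pm P_Vw$ have the laws of
$$\big(\pm\gamma^2+\bar\gamma^2\xi^{(1)}/d,\ \xi'\big).$$
Given $\xi'$, the first three coordinates of $\xi$ are uniform on a sphere of radius $r$ in $\mathbb R^3$. By Archimedes' theorem, $\xi^{(1)}$ is then uniform on $[-r,r]$. Also $r^2\sim\operatorname{Beta}(3/2,(d-3)/2)$, so $E[r^{-2}]=d-2$. Consequently
$$\operatorname{TV}(P_Vw,-P_Vw)\le\frac{\gamma^2d}{\bar\gamma^2}E[r^{-1}]\le\frac{\gamma^2d^{3/2}}{\bar\gamma^2}\le\frac13 .$$

By (13), the mean error on the component (12) is at least $1/3$. Since the error is at most 1, it is at least $1/6$ with conditional probability at least $1/5$. Some fixed $U$ therefore satisfies (a) with $\delta_0=c_0/5$.

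(b) Let $\eta=\delta/\delta_0$ and $N'=\lceil\eta n\rceil\le2n\delta/\delta_0$. Consider the estimator that receives $N'$ points, resamples $N$ of them with replacement and applies $f_D$. After decreasing $c$, part (a) supplies a distribution $\rho$ and a hard sample of size $N'$ for this estimator.

Let $D$ be the resampled hard sample with probability $\eta$, and an i.i.d. sample from $\rho$ otherwise. Then $\operatorname{err}(f_D)\ge1/6$ with probability at least $\eta\delta_0=\delta$. The law of each pair is a mixture of $\rho\otimes\rho$ and of the diagonal coupling, which has weight $\eta/N'$. Thus $\alpha_{ij}\le\eta/(4N')\le1/(4n)$. ∎

**Proof of Corollary 1.** The upper bounds follow from (5). For the lower bounds, take $L(y,t)=|y-t|$ and multiply the labels in Theorem 2 by $R\gamma$. The function $R\langle\theta,\cdot\rangle$ has zero risk, while $\mathcal E(f)\ge R\gamma\operatorname{err}(f)$ for every $f$. Apply Theorem 2(b) with $2\delta$ in place of $\delta$, and Theorem 2(a) for pairwise independent samples. ∎

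**Proof of Corollary 2.** The function $f^*/\gamma$ has zero hinge risk, and the hinge risk dominates the classification error. So (5) with $R=1/\gamma$ and $n=N$ gives sufficiency. Theorem 2(a) gives necessity. ∎

**Proof of Theorem 3.** Let $d=\lceil N^\varepsilon\rceil$ and apply Lemma 4 with $k\ge2\gamma_1/\varepsilon$. There is $c_a\in(0,1]$ with $E(T_d/2-a)_+\ge c_a$ for all large $d$. Define $\eta>0$ by $\eta^2=c_a/(2\sqrt{Nd})$.

Let the $y_i$ be independent and uniform on $\{0,1\}$. For $y_i=1$, draw $\xi_i$ independently and uniformly from $S^{d-1}$. Put
$$\bar\xi=\frac1N\sum_{y_i=1}\xi_i,\qquad u=\bar\xi/|\bar\xi|,$$
with $u$ uniform if $\bar\xi=0$. For $y_i=0$, draw $\xi_i$ independently from $Q_u$. Finally set
$$x_i=-\tfrac12(0,\eta,\xi_i)\ \text{ if }y_i=1,\qquad x_i=\tfrac12(-1,0,\xi_i)\ \text{ if }y_i=0 .$$

Given the labels, $u$ is uniform, and hence so is each $\xi_i$. Still given the labels, two samples with label 1 are independent, and a sample with label 0 is conditionally independent of all others given $u$. Lemma 4(b) and the Cauchy–Schwarz inequality bound the conditional covariance of $\mathbf 1_A(z_i)$ and $\mathbf 1_B(z_j)$ by $d^{-k/2}$. Their conditional means depend only on $y_i$ and $y_j$, respectively. So $\alpha_{ij}\le d^{-k/2}\le N^{-\gamma_1}$.

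Write $f=(w_0,w_1,w')$ and $r=|\bar\xi|/(2\lambda)$. Up to an additive constant, twice the SVM objective equals
$$\big(\lambda w_1^2-E_D[y]\eta w_1\big)+\lambda\big(|w'-ru|^2+w_0^2\big)+\frac1N\sum_{y_i=0}(\langle w',\xi_i\rangle-w_0)_+ .$$
The minimizer has $w_1\le\eta/(2\lambda)$. By Lemma 4(a), the last sum vanishes at $w'=ru$, $w_0=ra/\sqrt d$. So the minimizer also satisfies $|w'-ru|^2+w_0^2\le r^2a^2/d$. For large $d$ this gives $|w'|\ge r/2$ and $w_0\le ra/\sqrt d$. With $\xi$ uniform on $S^{d-1}$,
$$4\,\mathcal E(f_{D,\lambda})=-\eta w_1+E_\xi(\langle w',\xi\rangle-w_0)_+\ge\frac1{2\lambda}\Big(\frac{c_a|\bar\xi|}{\sqrt d}-\eta^2\Big).$$

The variable $N|\bar\xi|^2-E_D[y]$ has mean zero and variance at most $2/d$. Hence $|\bar\xi|\ge1/(2\sqrt N)$ with probability tending to one. On this event $\mathcal E(f_{D,\lambda})\ge0$ for every $\lambda$. On the other hand, $f=(0,1,0)$ has risk $-\eta/4\le-N^{-1/4-\varepsilon}$ for large $N$. ∎

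**Proof of Theorem 4.** (a) Argue as for Theorem 1, using (7). The excess risk is at most
$$\frac\lambda2+\frac52\mu+\frac{\tau^2}{2\lambda}+\frac{3\tau^4}{2\mu\lambda^3}+\frac{\tau^3}{\lambda^2}\le6\tau^{4/5}\le24(n\delta)^{-2/5}.$$

(b) Let $d=\lceil N^{\varepsilon/2}\rceil$ and apply Lemma 4 with $k\ge4/\varepsilon$. Choose $c_a\in(0,1]$ with $E(T_d/4-a)_+^2\ge4c_a$ for all large $d$. Put
$$M=\lceil N^{1/5}\rceil,\qquad b=M^{-1/2},\qquad\beta=\frac{c_ab}{dM}.$$
For large $N$ we have $M\ge4$ and $\beta\ge1/N\ge d^{-k/2}$.

We work in the orthogonal sum of $M$ copies of $\mathbb R^d$, called blocks. Given unit vectors $u_1,\dots,u_M$, generate $(x,y)$ as follows. Choose a block $j$ uniformly, and place $x$ in that block according to one of two equally likely rules.

- Set $y=2$. Let $x=u_j$ with probability $\beta$, and let $x$ be uniform on the sphere otherwise.
- Set $y=-ab/\sqrt d$ and $x=-\xi$ with $\xi\sim Q_{u_j}$.

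An instance of the problem is specified by an index $J$ and the vectors $(u_j)_{j\ne J}$. Its sample is produced by drawing $u_J$ uniformly, once, and then generating $N$ independent points as above. Given $u_J$, the probability of a fixed event is a function of $u_J$ with standard deviation at most $(\beta+d^{-k/2})/(2M)\le\beta/M$. Hence all pairwise coefficients are at most $\beta^2/M^2\le M^{-5}\le1/N$.

Under the marginal $\rho$, both rules give uniform points in block $J$. For $f=(w_1,\dots,w_M)$ in the unit ball,
$$\mathcal E(f)=\frac34-\frac\beta{2M}\sum_{j\ne J}\langle u_j,w_j\rangle+\frac1{2M}\sum_{j=1}^ME\,H\Big(\langle w_j,\xi_j\rangle-\frac{ab}{\sqrt d}\Big),$$
where $\xi_j\sim Q_{u_j}$ for $j\neq J$ and $\xi_J$ is uniform. Taking $w_J=0$ and $w_j=bu_j$ otherwise shows that $\mathcal E_1^*\le3/4-3\beta b/8$.

Let $S=\{j:|w_j|>b/4\}$ for the estimator's output. There are two ways in which the excess risk reaches $\beta b/8$.

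- If $|S|\le M/16$, then $\sum_j|w_j|\le Mb/4+\sqrt{|S|}\le Mb/2$. So $\mathcal E(f_D)\ge3/4-\beta b/4$.
- If $J\in S$, then block $J$ contributes at least $\frac{b^2}{4dM}E(T_d/4-a)_+^2\ge\beta b$, while the linear term is at least $-\beta b/2$. So $\mathcal E(f_D)\ge3/4$.

Now draw $J$ and all $u_j$ independently and uniformly. The sample is then independent of $J$, so one of the two cases occurs with probability at least $1/16$. The same is therefore true for some fixed instance. Finally, $\beta b/8=c_a/(8dM^2)\ge N^{-2/5-\varepsilon}$ for large $N$. ∎

## Appendix: Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2.** The affine case is immediate, with $v=0$. Otherwise the domain of $\phi^*$ is a subinterval of $[-1,1]$ with nonempty interior. Put $V(a)=\phi(t)+\phi^*(a)-at\ge0$, and let $A$ have the log-concave density proportional to $e^{-V/\mu}$. Differentiating (2) gives
$$\psi'(t)=EA,\qquad\mu\psi''(t)=\operatorname{Var}A,\qquad\mu^2\psi'''(t)=E(A-EA)^3 .$$
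Thus $\psi$ is smooth and convex, $|g|\le1$ and $0<v\le1$.

The convex function $V$ vanishes at any $a_0\in\partial\phi(t)$. Hence $V(a_0+r(a-a_0))\le rV(a)$ for $0<r<1$. A change of variables shows that $Z(\beta)=\int e^{-\beta V}$ satisfies $Z(\beta)\ge rZ(r\beta)$. So $\beta Z(\beta)$ is nondecreasing, that is, $-Z'(\beta)/Z(\beta)\le1/\beta$. At $\beta=1/\mu$ this reads $EV(A)\le\mu$. Taking expectations in
$$\phi(t+s)\ge A(t+s)-\phi^*(A)=\phi(t)+As-V(A)$$
proves (a).

Every centered log-concave real variable $X$ satisfies $|EX^3|\le2(EX^2)^{3/2}$ [12]. Regarding $v$ as a function of $t$, we obtain $|(1/v)'|\le1/\mu$. Integrating the resulting bounds on $\psi''=v^2/\mu$ gives
$$\frac{v^2s^2}{\mu+v|s|}\le(\psi'(t+s)-g)s\le\frac{v^2s^2}{\mu-v|s|}, \tag{14}$$
where the upper bound requires $v|s|<\mu$. This proves (b).

Part (a), applied at $t+s$ with increment $-s$, gives
$$\phi(t+s)\le\phi(t)+gs+\mu+(\psi'(t+s)-g)s .$$
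If $v|s|\le\mu/2$, the last term is at most $\mu/2$ by (14). Otherwise it is at most $2|s|\le4vs^2/\mu$. This proves (c).

If $\phi'$ is 1-Lipschitz, then $\phi(t+s)+\phi(t-s)\le2\phi(t)+s^2$. Bounding $\phi(t-s)$ from below by (a) gives $\phi(t+s)\le\phi(t)+gs+\mu+s^2$, which proves the last claim. ∎

**Proof of Lemma 3.** Let $\ell=\lfloor\beta d\rfloor$, where the absolute constant $\beta\in(0,1)$ is chosen in Step 2. Since points can be discarded, we may take $N$ to be the least multiple of $\ell$ that is at least $d^2/16$. Throughout, $d$ is large, and the constants $c,C,C'$ do not depend on $\beta$.

All laws below are invariant under permutations of the $N$ points and under a common orthogonal map. The *pair density* of such a law is the density of $\langle\xi_1,\xi_2\rangle$. The orthogonal group acts transitively on pairs with a given inner product. So the points are pairwise independent and uniform exactly when the pair density is
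$$p_d(t)=c_d(1-t^2)^{(d-3)/2},\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
We obtain $p_d$ by mixing three laws. Put $J=[-1/4,1/4]$.

*Step 1: a law of the form (12).* Let $k=d-3$. Let $\omega_1,\dots,\omega_N$ be the normalized rows of a uniformly random $N\times k$ matrix with orthonormal columns. Define $\xi_i$ by (12) with $\xi_i'=\sqrt{1-d^{-2}}\,\omega_i$, and let $q$ be the pair density.

Before normalization, the Gram matrix $G$ of two rows is a $2\times2$ corner of a uniformly random projection of rank $k$. It has the matrix beta density [19], proportional to
$$(\det G)^{(k-3)/2}\det(I-G)^{r}\quad\text{on }0\prec G\prec I,\qquad r=(N-k-3)/2 .$$
Substitute $G_{12}=t\sqrt{G_{11}G_{22}}$ and $X_i=G_{ii}/(1-G_{ii})$. This shows that $\langle\omega_1,\omega_2\rangle$ has density proportional to $p_k(t)m(t)$, where
$$m(t)=E\big[(1-X_1X_2t^2)_+^r\big].$$
In this expectation $X_1$ and $X_2$ are independent, and each is a ratio of independent gamma variables with shapes $k/2$ and $r+1$.

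As $d\to\infty$, $rX_1X_2\to8$ in probability and $E[rX_1X_2]=k^2/(4r)\to8$. Bernoulli's inequality gives $m(t)\ge1-9t^2$ for all $t$, and hence $1-9/k\le\int p_km\le1$. Since $P(rX_1X_2\ge7)\ge3/4$, for $|t|\le1/3$ we also have
$$m(t)\le1-\tfrac34(1-e^{-7t^2})\le1-2t^2\le(1-t^2)^{3/2}.$$

Now $\langle\xi_1,\xi_2\rangle=d^{-2}+(1-d^{-2})\langle\omega_1,\omega_2\rangle$. For $t\in J$, put $t'=(t-d^{-2})/(1-d^{-2})=t+O(d^{-2})$. Using $c_k/c_d=1+O(1/d)$, we get
$$\frac{q(t)}{p_d(t)}=\big(1+O(1/d)\big)(1-t^2)^{-3/2}m(t').$$
Consequently, for some $C\ge1$,
$$-C(1/d+t^2)\le\frac{q(t)}{p_d(t)}-1\le\frac Cd,\qquad t\in J. \tag{15}$$
Moreover $\int tq(t)\,dt=d^{-2}$, and $\int_{J^c}(p_d+q)\le e^{-cd}$.

Let $P_1$ be the present law conditioned on all inner products of distinct points lying in $J$. This event does not involve $O$, so $P_1$ is still of the form (12). Its pair density is at most $q\mathbf 1_J/(1-N^2e^{-cd})$.

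*Step 2: a compensating law.* Put $\kappa=d/C$ and
$$\nu=\big(p_d+\kappa(p_d-q)\big)\mathbf 1_J .$$
By (15), $0\le\nu\le(2+dt^2)p_d$. Its mass is $1+O(de^{-cd})$. The normalized density $\bar\nu$ has mean at most $3/d$ in absolute value. It has sub-Gaussian norm $O(d^{-1/2})$, because $\int e^{dt^2/4}(2+dt^2)p_d(t)\,dt$ is bounded.

Let $A$ be a symmetric $\ell\times\ell$ matrix with zero diagonal and with independent entries of density $\bar\nu$ above the diagonal. The norm bound for symmetric matrices with independent centered sub-Gaussian entries [20, Corollary 4.4.8] gives
$$P\big(\|A-EA\|\le C'\sqrt{\ell/d}\,\big)\ge1-4e^{-\ell}.$$
Also $\|EA\|\le3\ell/d$. Fix $\beta$ with $C'\sqrt\beta+3\beta\le1$, and condition on $\|A\|\le1$. Then $I+A$ is the Gram matrix of $\ell$ unit vectors in $\mathbb R^d$, and each off-diagonal entry has density at most $\bar\nu/(1-4e^{-\ell})$.

Take $N/\ell$ independent groups of such vectors. Apply an independent Haar matrix to each group, and permute all $N$ points uniformly. Call the resulting law $P_2$. Two given points come from the same group with probability $s=(\ell-1)/(N-1)$. Otherwise they are independent and uniform.

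Let $\eta=\kappa s/(1+\kappa s)$. Since $\kappa s\to16\beta/C$, the weight $\eta$ is bounded away from zero. The identity $(1-\eta)s\kappa=\eta$ gives
$$\eta\,q\mathbf 1_J+(1-\eta)\big((1-s)p_d+s\nu\big)\le p_d,$$
with equality on $J$. All normalizing factors above are exponentially close to one. Hence the pair density $\tilde p$ of $\eta P_1+(1-\eta)P_2$ satisfies
$$\tilde p\le(1+N^{-2})\,p_d. \tag{16}$$

*Step 3: exact correction.* By (16), $p_d+\binom N2(p_d-\tilde p)$ is a probability density. Define $P_3$ as follows. Choose one pair of indices uniformly and give it the orthogonally invariant law with this inner product density. Draw all other points independently and uniformly.

The pair density of $P_3$ is $2p_d-\tilde p$. Therefore
$$\tfrac\eta2P_1+\tfrac{1-\eta}2P_2+\tfrac12P_3$$
has pair density exactly $p_d$, and it gives weight $\eta/2$ to a law of the form (12). ∎

**Proof of Lemma 4.** Let $p$ be the polynomial of degree at most $k$ that solves
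$$E\big[p(T_d)T_d^j\,\mathbf 1\{|T_d|\le1\}\big]=E\big[T_d^j\,\mathbf 1\{T_d>a\}\big],\qquad0\le j\le k .$$
As $d\to\infty$, the matrix of this linear system tends to a positive definite matrix that does not depend on $a$. The right sides tend to Gaussian tail moments, which vanish as $a\to\infty$. So we can fix $a\ge1$ such that $|p|\le1$ on $[-1,1]$ for all large $d$.

The function $q(t)=\mathbf 1\{t\le a\}+p(t)\mathbf 1\{|t|\le1\}$ takes values in $[0,2]$. It satisfies $E[q(T_d)T_d^j]=E[T_d^j]$ for $0\le j\le k$. Let $Q_u$ have density $q(\sqrt d\langle\xi,u\rangle)$ with respect to the uniform law. Part (a) is immediate, and rotation invariance shows that the mean of $Q_u$ is uniform.

By the Funk–Hecke formula, the operator that sends $F$ to $u\mapsto\int F\,dQ_u$ acts as a scalar $\vartheta_j$ on the spherical harmonics of degree $j$. The moment identities give $\vartheta_1=\dots=\vartheta_k=0$. The squared Hilbert–Schmidt norm of the operator is $E[q(T_d)^2]\le4$.

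The dimension of the harmonics of degree $j$ is nondecreasing in $j$. At $j=k+1$ it is at least $\binom d{k+1}$, because multilinear monomials are harmonic. Hence $\vartheta_j^2\le4/\binom d{k+1}\le d^{-k}$ for all $j>k$ and large $d$. Expanding $\mathbf 1_A$ in spherical harmonics proves (b). ∎
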